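\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{Goh and Kelley Conditions for Delta-Nabla\\ Isoperimetric Problems on Arbitrary Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the multiplier rule for delta-nabla isoperimetric problems with
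$C^3$ data on an arbitrary time scale. For every weak local minimizer with
regulated slope, normal or not, one multiplier satisfies both the Euler-Lagrange
equation and pointwise second order conditions at all non-isolated points.
In the directions in which the velocity enters affinely, these are Goh's
condition, a sign condition where gaps accumulate, and Kelley's inequality
corrected by a Hardy constant of the time scale, whenever this constant is
finite. The correction is optimal. For scalar problems with a nonzero cost
multiplier, the strict conditions imply local minimality once the values at
finitely many points are fixed. Applications are given to abnormal problems
and to Pareto optimality.
\end{abstract}

\section{INTRODUCTION}

A variational problem on a time scale can be written with forward (delta) or
with backward (nabla) operators. The two formulations were merged in
[\citet{GMT}], where one minimizes
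\begin{equation}
\label{eq:L}
\cL(y)=\int_a^b L_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t
+\int_a^b L_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t
\end{equation}
among the functions with prescribed values at $a$ and $b$ that satisfy
\begin{equation}
\label{eq:K}
\cK(y)=\int_a^b K_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t
+\int_a^b K_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t=k .
\end{equation}
(We absorb the constant weights of that paper into the Lagrangians.)
Its main theorem is a multiplier rule: a local minimizer solves the
Euler-Lagrange equations of a nontrivial combination $\lambda_0\cL-\lambda\cK$,
with $\lambda_0=1$ in the normal case. This contains the rules of
[\citet{AT}] and [\citet{FT}]; for later developments see [\citet{DT}].
For an abnormal minimizer the rule holds by definition and gives no information.

Stronger conditions are available for delta problems. They include the
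Legendre condition [\citet{B04}], [\citet{HZ04}], the Weierstrass condition
[\citet{MT}], the maximum principle [\citet{BT}], [\citet{BKLS}], [\citet{BB}],
and nonnegativity of the second variation under normality [\citet{HZ09}].
Suppose, however, that the velocity enters affinely, as it does in an area
constraint or in the term $y^\sigma y^\Delta$. Then maximization of the
Hamiltonian adds nothing to the Euler-Lagrange equation, and the Legendre
condition at dense points reads $0\ge0$. In continuous time one turns to the
conditions of [\citet{Kelley}] and [\citet{Goh}]. We know of no counterpart of
them on general time scales, and we shall see that the literal transcription
of Kelley's inequality is false.

Here we add such conditions to the multiplier rule, for vector-valued $y$ and
finitely many constraints, with no assumption of normality and none on the time
scale (Theorem~\ref{thm:main}). To describe the result, let $y$ be scalar and
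let $H_\Delta=\lambda_0L_\Delta-\lambda K_\Delta$ and
$H_\nabla=\lambda_0L_\nabla-\lambda K_\nabla$ be affine in the velocity $v$.
Along the minimizer put
\[
G=(H_\Delta+H_\nabla)_{xx}-\frac{d}{dt}(H_\Delta+H_\nabla)_{xv},\qquad
J=(H_\Delta-H_\nabla)_{xv}.
\]
Kelley's inequality is $G\ge0$. At a non-isolated point $e$ of a time scale it
becomes
\[
G+hJ\ge 0\qquad\text{if } h<\infty,
\]
where $h$ is a Hardy constant of the time scale on the side of $e$ under
consideration. This constant is zero for intervals and for Cantor sets. For
$\{0\}\cup\{j^{-\alpha}:j\ge1\}$ and $e=0$ it equals $0$, $1/4$ or $\infty$
according as $0<\alpha<1$, $\alpha=1$ or $\alpha>1$.

Section~\ref{sec:nec} contains the necessary conditions and uses them to obtain
$\lambda_0=1$ in a class of problems that may be abnormal. In
Section~\ref{sec:suf} we prove a converse, which shows that $h$ cannot be
lowered on any time scale. Bi-objective problems are treated in
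Section~\ref{sec:par}.

Several tools come from earlier work. Multipliers whose second variation has
bounded index are taken from [\citet{Aru}]. The passage from finite index to
Goh's condition, and from there to $\lambda_0\neq0$, follows the continuous-time
scheme of [\citet{AS}]. Our two-sided estimate of $h$ is a form of the criterion
of [\citet{Muck}]. Hardy's inequality was connected with oscillation on time
scales in [\citet{Rehak}].

\section{PRELIMINARIES}

For the calculus on time scales we refer to [\citet{BP}]. Fix $a<b$ in a time
scale $\T$ and put $I=[a,b]\cap\T$. A \emph{gap} is a component of
$[a,b]\setminus I$. For $s\in[a,b]$ let
\[
\lo s=\max\{t\in I:t\le s\},\qquad \up s=\min\{t\in I:t\ge s\}.
\]
A Lipschitz function $y$ on $I$ is always identified with its extension to
$[a,b]$ that is affine on each gap. Its \emph{slope} $y'$ is constant on gaps,
and $y'(s)=y^\Delta(\lo s)=y^\nabla(\up s)$ almost everywhere. Delta and nabla
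integrals are Lebesgue integrals (cf. [\citet{CV}]):
\[
\int_c^d f(t)\Delta t=\int_c^d f(\lo s)\,ds,\qquad
\int_c^d f(t)\nabla t=\int_c^d f(\up s)\,ds\qquad(c,d\in I).
\]

Let $X$ be the space of Lipschitz functions $I\to\R^n$ that vanish at $a$ and
$b$. Let $X_\diamond$ consist of those $\eta\in X$ for which both $\eta^\Delta$
and $\eta^\nabla$ exist and are continuous. We write $\|\cdot\|$ for the norm
of $L^2(a,b)$. The increment of $u$ over a gap $g$ is denoted by $u_g$, and
\[
D(u)=\sum_g|u_g|^2=\int_a^b(\up s-\lo s)\,|u'(s)|^2ds .
\]

\begin{lemma}
\label{lem:dense}
The space $X_\diamond$ is dense in $X$ for the norm $\|\eta'\|$.
\end{lemma}

\begin{proof}
We may take $n=1$. Let $\mathcal G$ be the space of $L^2$ functions that are
constant on gaps. Let $\mathcal G_0$ consist of the bounded ones that are
continuous except possibly at isolated points of $I$. After subtraction of its
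mean, an element of $\mathcal G_0$ is the slope of an element of $X_\diamond$.
So it suffices to show that a function $p\in\mathcal G$ orthogonal to
$\mathcal G_0$ is zero.

Every neighborhood of a point $c\in I\cap(a,b)$ contains an isolated point $c'$
of $I$ or a nonempty perfect subset of $I$. In the first case the indicator of
$[a,c']$ belongs to $\mathcal G_0$. In the second case so does
$s\mapsto\pi([s,b])$, where $\pi$ is a non-atomic probability measure on the
perfect set. Shrinking the neighborhood gives $\int_a^cp=0$. This also holds
for $c=a$ and $c=b$, and hence for all $c\in[a,b]$, because $p$ is constant on
gaps. Thus $p=0$.
\end{proof}

The \emph{index} of a quadratic form is the supremum of the dimensions of the
subspaces on which it is negative definite. The next lemma is known; we include
its short proof by penalization.

\begin{lemma}{\rm (cf. Chapter~1 of [\citet{Aru}])}
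\label{lem:index}
Let $Y$ be a real vector space, $f:Y\to\R$, $F:Y\to\R^m$, and $F(0)=0$. Suppose
that, on every finite-dimensional subspace, $f$ and $F$ are $C^2$ and $0$ is a
local minimizer of $f$ subject to $F=0$. Then there are $\lambda_0\ge0$ and
$\lambda\in\R^m$, not both zero, such that $0$ is a critical point of
$\lambda_0f-\lambda\cdot F$ whose Hessian has index at most $m$. If $m=1$ and the
minimality holds subject to $F\le0$, one can take $\lambda\le0$.
\end{lemma}

\begin{proof}
Let $E$ be a finite-dimensional subspace with a Euclidean norm, and let $x_j$
minimize $f+|x|^4+j|F|^2$ on a fixed small closed ball of $E$ centered at $0$.
Any cluster point $x$ satisfies $F(x)=0$ and $f(x)+|x|^4\le f(0)$, so $x_j\to0$.
Put $\lambda^j=-2jF(x_j)$. For large $j$ the function $f+|x|^4-\lambda^j\cdot F$
is critical at $x_j$. Its Hessian there is nonnegative on $\ker F'(x_j)$, and so
has at most $m$ negative eigenvalues. Normalizing $(1,\lambda^j)$ and passing to
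a limit, we get a unit multiplier with the required properties on $E$. The set
of such multipliers is compact and decreases as $E$ grows. Hence one multiplier
serves for all $E$. For the last assertion use the penalty $j\max\{F,0\}^4$.
\end{proof}

We now introduce the local invariants of the time scale.

\begin{definition}
A \emph{side} is a pair $(e,+)$ with $e\in I\setminus\{b\}$ right-dense, or a
pair $(e,-)$ with $e\in I\setminus\{a\}$ left-dense. Accordingly, let
$U_\eps=(e,e+\eps)$ or $U_\eps=(e-\eps,e)$ for small $\eps>0$. Let $X_\eps$ be
the set of functions in $X$ whose closed support lies in $U_\eps$; we use the
same symbol for scalar functions. The \emph{Hardy constant} of the side is
\[
h=\lim_{\eps\to0}\ \inf\left\{\frac{D(\phi)}{\|\phi\|^2}:
\phi\in X_\eps\text{ scalar},\ \phi\neq0\right\}\in[0,\infty].
\]
The side is \emph{sequential} if, for some $\eps$, all points of $I\cap U_\eps$
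are isolated. Near $e$ they then form a monotone sequence $t_j\to e$, and we put
\[
\beta=\limsup_{j\to\infty}\,j\,|t_j-e| .
\]
For all other sides we put $\beta=\infty$. A sequential side is \emph{regular}
if $j|t_j-e|$ has a finite limit. We say that \emph{gaps accumulate} on a side
if every $U_\eps$ contains a gap.
\end{definition}

Once a side is fixed, $o(\cdot)$ refers to $\eps\to0$ and is uniform on $X_\eps$.

On a sequential side let $\tau$ be the function with $\tau(j)=|t_j-e|$ that is
affine between consecutive integers. To $u\in X_\eps$ we associate
$\Phi(x)=u(e\pm\tau(x))$, extended by zero to $(0,\infty)$. This function has
compact support and is affine between consecutive integers. Its support moves
to infinity as $\eps\to0$. Conversely, every such function supported far enough
to the right comes from an element of $X_\eps$. For a symmetric matrix $\Gamma$,
\begin{equation}
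\label{eq:change}
\begin{gathered}
D(u)=\int|\Phi'|^2dx,\qquad
\int u^T\Gamma u\,ds=2\int\tau\,\Phi^T\Gamma\Phi'dx,\\
\int\frac{|\Phi||\Phi'|}{x}\,dx\le2D(u).
\end{gathered}
\end{equation}
The second formula is an integration by parts. The third follows from Hardy's
inequality $\int|\Phi|^2x^{-2}dx\le4\int|\Phi'|^2dx$ [\citet{HLP}].

Given symmetric matrices $\Gamma$, $J$ and skew-symmetric matrices $W(s)$, put
\begin{equation}
\label{eq:q}
q_\Gamma(u)=\int_a^b\left(u^T\Gamma u+u^TW(s)u'\right)ds+\sum_gu_g^TJu_g .
\end{equation}

\begin{lemma}
\label{lem:mellin}
Consider a regular side and a subspace $V\neq\{0\}$ of $\R^n$. Suppose that
$W(s)=(s-e)(A+o(1))$ on $U_\eps$, as bilinear forms on $V$, with $A$
skew-symmetric. For $\omega\in\R$ define the Hermitian matrix
\begin{equation}
\label{eq:Pi}
\Pi(\omega)=\left(\tfrac14+\omega^2\right)J+\mathrm{i}\,\omega\beta A+\beta\,\Gamma .
\end{equation}
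Then $\|u\|^2=O(D(u))$ on $X_\eps$, and
\[
\lim_{\eps\to0}\ \inf_u\frac{q_\Gamma(u)}{D(u)}
=\inf_{\omega,\xi}\frac{\xi^*\Pi(\omega)\xi}{\frac14+\omega^2}.
\]
Here $u$ runs over the nonzero $V$-valued functions in $X_\eps$, and $\xi$ over
the unit vectors of the complexification $V_{\mathbb C}$.
\end{lemma}

\begin{proof}
We have $x\tau(x)\to\beta$, so the first claim follows from \eqref{eq:change}.
On a side of either orientation,
$\int(s-e)u^TAu'ds=-\int\tau\Phi^TA\Phi'dx$. By \eqref{eq:change} we may replace
$W(s)$ by $(s-e)A$, and then $\tau$ by $\beta/x$, with an error $o(D(u))$. Thus
$q_\Gamma(u)=q_\infty(\Phi)+o(D(u))$, where
\[
q_\infty(\Phi)=\int_0^\infty\left(\Phi'^TJ\Phi'-\frac\beta x\,\Phi^TA\Phi'
+\frac\beta{x^2}\,\Phi^T\Gamma\Phi\right)dx .
\]
The quotient $q_\infty(\Phi)/\int|\Phi'|^2$ is invariant under dilations. A
smooth $\Phi$ with compact support in $(0,\infty)$ is the limit in $W^{1,\infty}$
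of its affine interpolants on the grids $N^{-1}\mathbb Z$. For large $N$ these,
dilated by $N$, come from $X_\eps$. So the limit we seek is the infimum of the
quotient over all compactly supported $V$-valued Lipschitz $\Phi$.

Substituting $\Phi(x)=\sqrt x\,f(\log x)$ gives
\[
q_\infty(\Phi)=\int_\R\left(f'^TJf'+\tfrac14f^TJf-\beta f^TAf'+\beta f^T\Gamma f\right)
\]
and $\int|\Phi'|^2=\int_\R(|f'|^2+\frac14|f|^2)$. The infimum does not change if
we allow complex $f$ in the Hermitian extensions of these forms, since each
extension is the sum of its values on the real and imaginary parts. The symbols
of the two forms are $\Pi(-\omega)$ and $\frac14+\omega^2$. Plancherel's theorem
and the density of compactly supported functions in $W^{1,2}(\R)$ finish the
proof.
\end{proof}

\begin{proposition}
\label{prop:h}
For every side,
\[
\frac1{4\beta}\le h\le\frac1\beta,
\]
where $1/0=\infty$ and $1/\infty=0$. For a regular side, $h=1/(4\beta)$.
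\end{proposition}

\begin{proof}
If the side is not sequential, each $U_\eps$ contains two non-isolated points
$e_1<e_2$ of $I$. Choose $N+1$ points of $I\cap U_\eps$ within $(e_2-e_1)/3$ of
each. Let $\phi$ rise from $0$ to $1$ in $N$ equal steps through the first group
and return to $0$ in the same way through the second, being affine between the
chosen points. Then $D(\phi)\le2/N$ and $\|\phi\|^2\ge(e_2-e_1)/3$. Hence $h=0$.

Let the side be sequential. Since $\limsup x\tau(x)=\beta$, for finite $\beta$
formulas \eqref{eq:change} give $\|\phi\|^2\le(4\beta+o(1))D(\phi)$. This is the
lower bound. For the upper bound take $t_{j_0}\in U_\eps$ and $j_0<j<l$. Let
$\Phi$ rise affinely from $0$ to $1$ on $[j_0,j]$, equal $1$ on $[j,l]$, and fall
affinely to $0$ on $[l,2l]$. Then $D(\phi)=1/(j-j_0)+1/l$ and
$\|\phi\|^2\ge\tau(j)-\tau(l)$. Letting $l\to\infty$, and then $j\to\infty$ along
a suitable subsequence, we get $h\le1/\beta$. The last assertion is
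Lemma~\ref{lem:mellin} with $n=1$, $J=W=0$ and $\Gamma=-1$.
\end{proof}

\section{MAIN RESULTS}

From now on $L_\Delta$, $L_\nabla$ (real-valued) and $K_\Delta$, $K_\nabla$
(with values in $\R^m$, $m\ge0$) are $C^3$ functions of
$(t,x,v)\in[a,b]\times\R^n\times\R^n$. Derivatives in these three variables are
denoted by $\partial_1$, $\partial_2$, $\partial_3$. The matrix $\partial_{23}H$
has entries $\partial^2H/\partial x_i\partial v_j$, and $\sym A=(A+A^T)/2$.

\subsection{NECESSARY CONDITIONS FOR ISOPERIMETRIC PROBLEMS}
\label{sec:nec}

A Lipschitz function $y:I\to\R^n$ is \emph{admissible} if it has the prescribed
boundary values and satisfies \eqref{eq:K}. It has \emph{regulated slope} if
$y'$ agrees almost everywhere with a function that has one-sided limits at
every point.

\begin{definition}
\label{def:min}
An admissible function $\hat y$ with regulated slope is a \emph{local minimizer}
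if there is $\delta>0$ such that $\cL(\hat y)\le\cL(\hat y+\eta)$ whenever
$\eta\in X_\diamond$, $\|\eta'\|_\infty<\delta$, and $\hat y+\eta$ is admissible.
\end{definition}

\begin{remark}
Every local minimizer in the class $C^1_\diamond$ of [\citet{GMT}] satisfies
this definition. So does every weak local minimizer in the piecewise
$C^1_{\rm rd}$ class of [\citet{HZ04}]. For maximizers replace $\cL$ by $-\cL$.
\end{remark}

Given $\hat y$ and $(\lambda_0,\lambda)\in\R\times\R^m$, put
\[
H_\Delta=\lambda_0L_\Delta-\lambda\cdot K_\Delta,\qquad
H_\nabla=\lambda_0L_\nabla-\lambda\cdot K_\nabla,\qquad S=H_\Delta+H_\nabla .
\]
A derivative of $H_\Delta$ with the argument $s$ is evaluated at
$(\lo s,\hat y(\up s),\hat y'(s))$, and a derivative of $H_\nabla$ at
$(\up s,\hat y(\lo s),\hat y'(s))$. The \emph{Euler-Lagrange equation} is
\begin{equation}
\label{eq:EL}
\partial_3H_\Delta(s)+\partial_3H_\nabla(s)
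-\int_a^{\lo s}\partial_2H_\Delta(r)\,dr-\int_a^{\up s}\partial_2H_\nabla(r)\,dr
=\text{const}
\end{equation}
for almost every $s\in[a,b]$. With $\up\eta(s)=\eta(\up s)$ and
$\lo\eta(s)=\eta(\lo s)$, the \emph{second variation} is
\begin{multline*}
Q(\eta)=\int_a^b\Big(\eta'^T\big(\partial_{33}H_\Delta+\partial_{33}H_\nabla\big)\eta'
+2\,\up\eta^T\partial_{23}H_\Delta\,\eta'+2\,\lo\eta^T\partial_{23}H_\nabla\,\eta'\\
+\up\eta^T\partial_{22}H_\Delta\,\up\eta+\lo\eta^T\partial_{22}H_\nabla\,\lo\eta\Big)ds .
\end{multline*}
It is continuous for the norm $\|\eta'\|$ and additive over functions with
disjoint supports.

The directions in which the velocity enters affinely form the subspace
\[
V=\{\xi\in\R^n:\ \partial_{33}H_\Delta\,\xi\equiv0,\ \ \partial_{33}H_\nabla\,\xi\equiv0\}.
\]
Given a side, we evaluate the following matrices at
$(t,x,v)=(e,\hat y(e),\hat y'(e\pm))$:
\begin{gather*}
R=\partial_{33}S,\qquad C=\partial_{23}S,\qquad
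\dot C=(\partial_1+v\cdot\partial_2)\,\partial_{23}S,\\
\Omega=C-C^T,\qquad \dot\Omega=\dot C-\dot C^T,\qquad
J=\sym\partial_{23}(H_\Delta-H_\nabla),\\
G=\partial_{22}S-\sym\dot C,\qquad \Gamma=G-\Omega R^\dagger\Omega^T .
\end{gather*}
Here $R^\dagger$ is the Moore--Penrose inverse. For a regular side,
$\Pi(\omega)$ is given by \eqref{eq:Pi} with $A=\dot\Omega$.

\begin{theorem}[Second order multiplier rule for normal and abnormal minimizers]
\label{thm:main}
Let $\hat y$ be a local minimizer of problem \eqref{eq:L}--\eqref{eq:K}. Then
there are $\lambda_0\ge0$ and $\lambda\in\R^m$, not both zero, such that
\eqref{eq:EL} holds, $Q$ has index at most $m$ on $X$, and the following
conditions hold at every side.
\begin{enumerate}
\item[(i)] The matrix $R$ is positive semidefinite.
\item[(ii)] $\xi^T\Omega\zeta=0$ for all $\xi,\zeta\in V$. If $\beta=\infty$,
then also $\xi^T\dot\Omega\zeta=0$.
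\item[(iii)] If gaps accumulate on the side, then $\xi^TJ\xi\ge0$ for all $\xi\in V$.
\item[(iv)] If $h<\infty$, that is, if $\beta>0$, then
\[
\zeta^TR\zeta+2\,\xi^T\Omega\zeta+\xi^T(G+hJ)\,\xi\ge0
\qquad\text{for all }\xi\in V,\ \zeta\in V^\perp .
\]
\item[(v)] If the side is regular, then $\Pi(\omega)$ is positive semidefinite
on $V_{\mathbb C}$ for every $\omega\in\R$.
\end{enumerate}
\end{theorem}

The proof rests on a local form of $Q$, obtained by a time scale version of
Goh's integration by parts. Put $B(s)=\partial_{23}S(s,\hat y(s),0)$ and
$W(s)=B(s)-B(s)^T$. These are Lipschitz functions on $[a,b]$. For $\xi\in V$ the
vectors $\partial_{23}H_\Delta\,\xi$ and $\partial_{23}H_\nabla\,\xi$ do not
depend on $v$. Consequently,
\begin{equation}
\label{eq:B}
\begin{gathered}
\big(\partial_{23}H_\Delta(s)+\partial_{23}H_\nabla(s)\big)\xi
=B(s)\xi+O(\up s-\lo s)|\xi|,\\
B(s)\xi\to C\xi,\qquad B'(s)\xi\to\dot C\xi\qquad
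\text{as $s\to e$ on the side}.
\end{gathered}
\end{equation}
In particular, as bilinear forms on $V$,
\begin{equation}
\label{eq:W}
W(s)=\Omega+(s-e)\big(\dot\Omega+o(1)\big).
\end{equation}
We split each $\eta\in X$ as $u+w$, with values in $V$ and $V^\perp$
respectively, and set
\[
\cN(\eta)=\|u\|^2+D(u)+\|w'\|^2 .
\]
From now on \eqref{eq:q} is formed with the present $W$ and $J$.

\begin{lemma}
\label{lem:exp}
For $\eta=u+w\in X_\eps$,
\[
Q(\eta)=\int_a^b\left(w'^TRw'+2u^T\Omega w'\right)ds+q_G(u)+o(\cN(\eta)).
\]
\end{lemma}

\begin{proof}
Gaps in the support of $\eta$ have length at most $\eps$. Therefore
$\|\up u-u\|^2$, $\|\lo u-u\|^2$ and $\|(\up s-\lo s)u'\|^2$ are at most
$\eps D(u)$. Also $\|w\|$, $\|\up w\|$ and $\|\lo w\|$ are at most $\eps\|w'\|$,
and $D(w)\le\eps\|w'\|^2$. On $U_\eps$ the coefficients of $Q$ differ by $o(1)$
from their values at $(e,\hat y(e),\hat y'(e\pm))$.

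By the definition of $V$, the first term of $Q$ involves only $w'$. So the terms
of $Q$ that do not contain $u'$ add up to
\[
\int\left(w'^TRw'+2u^TCw'+u^T\partial_{22}S\,u\right)ds+o(\cN),
\]
with constant coefficients. Write $C_\Delta=\partial_{23}H_\Delta(s)$ and
$C_\nabla=\partial_{23}H_\nabla(s)$; these are constant on gaps. On a gap $g$,
the values $\up\eta$ and $\lo\eta$ differ from the mean of $\eta$ by $\eta_g/2$
and $-\eta_g/2$. Hence the remaining terms of $Q$ equal
\[
2\int\eta^T(C_\Delta+C_\nabla)u'ds+\sum_g\eta_g^T(C_\Delta-C_\nabla)u_g .
\]
The sum is $\sum_gu_g^TJu_g+o(\cN)$. By \eqref{eq:B}, replacing
$C_\Delta+C_\nabla$ by $B$ in the integral produces an error
$O(\|\eta\|\,\|(\up s-\lo s)u'\|)=o(\cN)$. Finally, integration by parts gives
\begin{align*}
2\int w^TBu'&=-2\int w'^TBu-2\int w^TB'u=-2\int u^TC^Tw'+o(\cN),\\
2\int u^TBu'&=\int u^TWu'-\int u^TB'u=\int u^TWu'-\int u^T\dot Cu+o(\cN).
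\end{align*}
Adding the contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the multiplier.} Apply Lemma~\ref{lem:index} on $X_\diamond$ to
$f(\eta)=\cL(\hat y+\eta)$ and $F(\eta)=\cK(\hat y+\eta)-k$. By
Lemma~\ref{lem:dense}, the first variation of $\lambda_0\cL-\lambda\cdot\cK$
vanishes on all of $X$. The index bound also passes to $X$, because negative
definiteness of a finite Gram matrix survives small perturbations.

Let $p(s)$ be the left-hand side of \eqref{eq:EL}. It is bounded and constant on
gaps. Inserting $\eta(t)=-\int_t^b\eta'$ and using Fubini's theorem, we write the
first variation as $\int_a^bp\cdot\eta'ds$. Taking for $\eta'$ the difference
between $p$ and its mean, we obtain \eqref{eq:EL}.

\emph{Step 2: localization.} Fix a side. Then
\begin{equation}
\label{eq:loc}
Q\ge0\ \text{ on $X_\eps$ for all small $\eps$.}
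\end{equation}
Otherwise we could successively choose $m+1$ functions with disjoint supports
and $Q<0$, contrary to the index bound. Lemma~\ref{lem:exp} with
$\eta=\phi\zeta$, where $\phi$ is scalar and $\zeta\in V^\perp$, now gives
$\zeta^TR\zeta\ge0$. Since $R$ vanishes on $V$, this is (i).

Assume henceforth that $V\ne\{0\}$. For a matrix $M$ with range in $V^\perp$ put
$G_M=M^TRM+2\sym(\Omega M)+G$. We claim that
\begin{equation}
\label{eq:red}
q_{G_M}(u)\ge-o(1)\,\cN(u)\qquad\text{for $V$-valued }u\in X_\eps .
\end{equation}
If not, there is $c>0$ such that every $X_\eps$ contains $n+1$ nonzero
$V$-valued functions with disjoint supports and $q_{G_M}\le-c\,\cN$. Some nonzero
linear combination $u$ of them has $\int u=0$, and it satisfies the same
inequality. Let $\tilde u$ be obtained by replacing $u$ on each gap by its mean
there, and put $w(s)=\int_a^sM\tilde u$. Then $w$ is supported in the convex
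hull of the support of $u$, so $w\in X_\eps$. Moreover
$\|w'-Mu\|^2\le|M|^2\eps D(u)$. By Lemma~\ref{lem:exp},
$Q(u+w)=q_{G_M}(u)+o(\cN(u))$. This is negative for small $\eps$, which
contradicts \eqref{eq:loc}.

\emph{Step 3: condition} (ii). Fix $\xi,\zeta\in V$ and positive integers $r$
and $N$, with $r$ dividing $N$ and $N\ge3r$. Take points $s_0<\dots<s_N$ in
$I\cap U_\eps$. Let $u$ vanish outside $[s_0,s_N]$, be affine between the chosen
points, and satisfy
\[
u(s_l)=\Big(\cos\frac{2\pi rl}N-1\Big)\xi+\Big(\sin\frac{2\pi rl}N\Big)\zeta .
\]
With $c$ depending only on $\xi$ and $\zeta$, we have $|u|\le c$,
$\int|u'|\le cr$ and $D(u)\le cr^2/N$. The pair of coefficients of $\xi$ and
$\zeta$ runs $r$ times around a convex polygon with a vertex at the origin. So,
for skew-symmetric $A$, the function $u^TAu'$ does not change sign, and
\begin{equation}
\label{eq:area}
\int u^TAu'ds=N\sin(2\pi r/N)\;\xi^TA\zeta .
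\end{equation}
Use \eqref{eq:red} with $M=0$ and $r=1$. Letting $\eps\to0$ and then
$N\to\infty$, we get $\xi^T\Omega\zeta\ge0$ from \eqref{eq:W} and
\eqref{eq:area}. Replacing $\zeta$ by $-\zeta$ gives $\xi^T\Omega\zeta=0$.

Now let $\beta=\infty$. We have just shown that the form $W(t)$ vanishes on $V$
at every non-isolated point $t$ of $I$. If the side is not sequential, such
points accumulate on it, and \eqref{eq:W} gives $\xi^T\dot\Omega\zeta=0$.

If the side is sequential, the numbers $2^l\tau(2^l)$ are unbounded. The indices
at which they exceed all their predecessors provide powers of two $N\to\infty$
with $N\tau(N)\to\infty$ and $\tau(N)\le2\tau(2N)$. Let $r$ be a fixed power of
two and build $u$ on the points $t_N,\dots,t_{2N}$. On its support,
$\tau(N)/2\le|s-e|\le\tau(N)$. Hence $\|u\|^2\le c^2\tau(N)$, while
$D(u)=o(\tau(N))$. By \eqref{eq:W} and \eqref{eq:area}, for a suitable sign
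of $\zeta$,
\[
q_G(u)\le\big(c^2|G|-\pi r\,|\xi^T\dot\Omega\zeta|+o(1)\big)\,\tau(N).
\]
Together with \eqref{eq:red} this yields $\pi r|\xi^T\dot\Omega\zeta|\le c^2|G|$.
As $r$ is arbitrarily large, $\xi^T\dot\Omega\zeta=0$.

\emph{Step 4: conditions} (iii) \emph{and} (iv). For $u=\phi\xi$ with $\phi$
scalar and $\xi\in V$, the term with $W$ vanishes, and \eqref{eq:red} reads
\begin{equation}
\label{eq:scalar}
\xi^TG_M\xi\,\|\phi\|^2+\xi^TJ\xi\,D(\phi)\ge-o(1)\big(\|\phi\|^2+D(\phi)\big).
\end{equation}
If gaps accumulate, take $\phi\in X_\eps$ that rises from $0$ to $1$ across one
gap and returns affinely to $0$ at a later point of $I\cap U_\eps$. Then
$D(\phi)\ge1$ and $\|\phi\|^2\le\eps$. Division by $D(\phi)$ gives (iii).

If $h<\infty$, choose $\phi\in X_\eps$ with $D(\phi)/\|\phi\|^2\to h$ as
$\eps\to0$. For $\xi\neq0$ choose $M$ with $M\xi=\zeta$. Dividing
\eqref{eq:scalar} by $\|\phi\|^2$ gives (iv). The case $\xi=0$ is (i).

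\emph{Step 5: condition} (v). The matrix $M=-R^\dagger\Omega^T$ has range in
$V^\perp$, and $G_M=\Gamma$. By (ii) and \eqref{eq:W}, Lemma~\ref{lem:mellin}
applies with $A=\dot\Omega$. It turns \eqref{eq:red} into (v).
\end{proof}

\begin{remark}
For $I=[a,b]$ we have $h=0$, and (i), (ii), (iv) are the classical conditions of
Legendre, Goh and Kelley. For unconstrained delta problems, (i) is the Legendre
condition of [\citet{B04}] at dense points, and (iii) is the limit of that
condition along shrinking gaps. On a regular side with $\beta>0$, condition (v)
at $\omega=0$ says that $\Gamma+hJ\ge0$ on $V$. The other values of $\omega$
bound $\dot\Omega$, which in continuous time must vanish on $V$.
\end{remark}

\begin{remark}
Equation \eqref{eq:EL} contains the two integral equations of [\citet{GMT}]:
the first at every left-scattered point, the second at every right-scattered
point, and both at almost every other point of $I$. They are asserted there at
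all points, but exceptions do occur. Let $I=[0,1]\cup\{2\}$, $m=0$,
$L_\Delta=v^2+xv$, $L_\nabla=xv$, $y(0)=0$ and $y(2)=2$. Then
$\cL(y)=\|y'\|^2+4$, so $\hat y(t)=t$ is the minimizer. The left-hand side of
the first of those equations equals $3$ at $t=1$ and $2$ at all other points.
\end{remark}

\begin{example}(the Hardy correction)
Let $I=\{0\}\cup\{1/j:j\ge1\}$ and $\gamma_1,\gamma_2,c\in\R$. We minimize
\[
\cL(y)=\int_0^1\left(\gamma_1y^\sigma y^\Delta-c\,(y^\sigma)^2\right)\Delta t
+\gamma_2\int_0^1y^\rho y^\nabla\,\nabla t
\]
subject to $y(0)=y(1)=0$ and $\int_0^1y^\sigma\Delta t=0$. At $\hat y=0$,
equation \eqref{eq:EL} forces $\lambda=0$, so we take $\lambda_0=1$. Here
$V=\R$, $J=\gamma_1-\gamma_2$, $G=-2c$ and $h=1/4$. By Theorem~\ref{thm:main},
zero can be a local minimizer only if
\begin{equation}
\label{eq:ex}
\gamma_1\ge\gamma_2\qquad\text{and}\qquad 8c\le\gamma_1-\gamma_2 .
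\end{equation}
Conversely, with $y_j=y(1/j)$,
\[
\cL(y)=\frac{\gamma_1-\gamma_2}2\,D(y)-c\sum_{j\ge2}\frac{y_j^2}{j(j+1)} .
\]
The discrete Hardy inequality $\sum_{j\ge2}y_j^2/(j-1)^2\le4D(y)$ [\citet{HLP}]
shows that \eqref{eq:ex} is also sufficient. For $\gamma_1=1$ and $\gamma_2=0$
the exact range is therefore $c\le1/8$, with or without the constraint. Kelley's
classical inequality would wrongly demand $c\le0$, whereas the Legendre
condition of [\citet{B04}] holds for all $c\le6$.
\end{example}

In [\citet{GMT}] the conclusion $\lambda_0=1$ requires that $\hat y$ not be an
extremal of $\cK$. Theorem~\ref{thm:main} allows us to dispense with this
hypothesis for a class of constraints.

\begin{corollary}[Multiplier rule with $\lambda_0=1$ without normality]
\label{cor:normal}
Let $K_\Delta$ and $K_\nabla$ be affine in $v$, and let $\hat y$ be a local
minimizer. Suppose that for every $\lambda\ne0$ one of the following holds:
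\begin{enumerate}
\item[(a)] $\partial_{23}\big(\lambda\cdot(K_\Delta+K_\nabla)\big)$ is not
symmetric at $(e,\hat y(e))$ for some non-isolated $e\in I$;
\item[(b)] $\sym\partial_{23}\big(\lambda\cdot(K_\Delta-K_\nabla)\big)$ has a
positive eigenvalue at $(e,\hat y(e))$ for some accumulation point $e$ of gaps.
\end{enumerate}
Then the conclusions of Theorem~\ref{thm:main} hold with $\lambda_0=1$.
\end{corollary}

\begin{proof}
If $\lambda_0=0$, then $\lambda\neq0$ and $V=\R^n$. Now (a) contradicts (ii), and
(b) contradicts (iii). So $\lambda_0>0$, and we divide by it.
\end{proof}

\begin{example}(abnormal minimizers)
\label{ex:abn}
Let $[a,b]=[-1,1]$, $y(\pm1)=0$ and
$\cK(y)=\int_{-1}^1t\,y^\sigma y^\Delta\Delta t$. Suppose that gaps accumulate at
a negative point and at a positive point. Then (b) holds. Hence, for any cost,
every local minimizer satisfies \eqref{eq:EL} with $\lambda_0=1$, even if it is
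an extremal of $\cK$, as $y=0$ is. On the full interval this fails. There
$\cK(y)=-\frac12\|y\|^2$, so for $k=0$ the only admissible function is zero, and
for $\cL(y)=\int y$ it has no multiplier with $\lambda_0=1$.
\end{example}

\subsection{SUFFICIENCY AND SHARPNESS}
\label{sec:suf}

Pointwise conditions cannot exclude conjugate points, so they cannot by
themselves guarantee a minimum. We show that their strict forms do so up to
finitely many additional constraints.

\begin{definition}
The \emph{strict conditions} hold at a side if $R$ is positive definite on
$V^\perp$ and one of the following is true.
\begin{enumerate}
\item[(A)] For some $\eps$, the form $W(t)$ vanishes on $V$ for all
$t\in I\cap U_\eps$. If gaps accumulate, $J$ is positive definite on $V$.
If $h<\infty$, $\Gamma+hJ$ is positive definite on $V$.
\item[(B)] The side is regular, the form $\Omega$ vanishes on $V$, and $J$ and
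all the matrices $\Pi(\omega)$, $\omega\in\R$, are positive definite
on $V_{\mathbb C}$.
\end{enumerate}
\end{definition}

\begin{theorem}[Sufficiency up to finitely many values]
\label{thm:suf}
Let $\hat y$ be admissible, have regulated slope, and satisfy \eqref{eq:EL} with
$\lambda_0=1$. If the strict conditions hold at every side, then there are a
finite set $Z\subset I$ and $c,\delta>0$ such that
\begin{equation}
\label{eq:growth}
\cL(\hat y+\eta)\ge\cL(\hat y)+c\,\cN(\eta)
\end{equation}
whenever $\eta\in X$ vanishes on $Z$, $\|\eta'\|_\infty<\delta$, and
$\hat y+\eta$ is admissible. If they hold at one given side, then there is
$d\in I$ on that side such that the same is true for the functions $\eta$ that
vanish outside the interval with ends $e$ and $d$.
\end{theorem}

\begin{proof}
Fix a side at which the strict conditions hold. We first show that, for some
$c_1>0$ and all small $\eps$,
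\begin{equation}
\label{eq:coer}
q_\Gamma(u)\ge c_1\,\cN(u)\qquad\text{for $V$-valued }u\in X_\eps .
\end{equation}
This is trivial if $V=\{0\}$. In case (B) it follows from
Lemma~\ref{lem:mellin}, because $\Pi(\omega)/(\frac14+\omega^2)\to J$ as
$|\omega|\to\infty$.

In case (A), Lipschitz continuity gives $W(s)=O(\up s-\lo s)$ as a form on $V$.
So the term with $W$ is $o(\cN(u))$. If gaps do not accumulate, then $D(u)=0$ and
$h=0$, and \eqref{eq:coer} is clear. Otherwise choose a basis of $V$ in which the
form $J$ is the identity and the form $\Gamma$ is diagonal. It then suffices to
treat $D(\phi)+\kappa\|\phi\|^2$, where $\kappa+h>0$. If $\kappa>0$, this form is
coercive. If $\kappa\le0$, pick $h'\in(-\kappa,h)$. For small $\eps$ we have
$D(\phi)\ge h'\|\phi\|^2$ on $X_\eps$, and therefore
$D(\phi)+\kappa\|\phi\|^2\ge(1+\kappa/h')D(\phi)$. These two inequalities
give \eqref{eq:coer}.

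Let $M=-R^\dagger\Omega^T$. Since $R$ is positive definite on $V^\perp$, we can
complete the square in Lemma~\ref{lem:exp}:
\[
Q(\eta)=\int(w'-Mu)^TR\,(w'-Mu)\,ds+q_\Gamma(u)+o(\cN(\eta)).
\]
Thus $Q\ge c_2\,\cN$ on $X_\eps$ for some $c_2,\eps>0$.

Suppose that the side is $(e,+)$, the other case being symmetric. Take
$d\in I\cap U_\eps$, and let $\eta\in X$ vanish outside $[e,d]$. For
$t\in I\cap(e,d)$ let $\eta_t$ equal $\eta(s)-\eta(t)\frac{d-s}{d-t}$ on $[t,d]$
and zero elsewhere. Then $\eta_t\in X_\eps$, and $\|\eta_t'-\eta'\|\to0$ as
$t\to e$. Hence $Q(\eta)\ge c_2\,\cN(\eta)$.

Call an interval with ends in $I$ \emph{good} if such an inequality holds for
all $\eta\in X$ that vanish outside it. We have shown that $[e,d]$ is good. The
closure of a gap is good too, since only $\eta=0$ qualifies. Suppose that the
strict conditions hold at every side. Then each $t\in I$ has a neighborhood in
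$[a,b]$ made of one or two good intervals with end $t$, and the relative
interiors of these neighborhoods cover $[a,b]$. Take a finite subcover, and let
$Z$ be the set of ends of its intervals. A function that vanishes on $Z$ splits
into pieces supported in these good intervals, and $Q$ and $\cN$ are additive
over the pieces. So $Q\ge c_3\,\cN$ on such functions, with $c_3>0$.

It remains to estimate the remainder in Taylor's formula. For admissible
$\hat y+\eta$ the increments of $\cL$ and of $\cL-\lambda\cdot\cK$ coincide, and
the first variation of the latter is zero. A third derivative of $H_\Delta$ or
$H_\nabla$ with at least two differentiations in $v$ vanishes if one of these is
in a direction of $V$. Hence, for $\|\eta'\|_\infty\le1$,
\[
\cL(\hat y+\eta)-\cL(\hat y)=\tfrac12Q(\eta)
+O\Big(\|\eta'\|_\infty\big(\|\up\eta\|^2+\|\lo\eta\|^2+\|w'\|^2\big)\Big).
\]
As $\eta$ is affine on gaps, $\|\up\eta\|$ and $\|\lo\eta\|$ are at most
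$2\|\eta\|$. Also $\|w\|\le(b-a)\|w'\|$. So the remainder is
$O(\|\eta'\|_\infty\cN(\eta))$, and \eqref{eq:growth} follows in both situations.
\end{proof}

\begin{remark}
The requirement on $W$ in (A) is void if $\dim V\le1$. It follows from (ii) if
some $U_\eps$ contains no isolated point. Thus the pointwise conditions of
Theorems~\ref{thm:main} and~\ref{thm:suf} differ only by the strictness of the
inequalities in two situations: for $\dim V\le1$, which includes all scalar
problems, on every time scale; and for any $n$ if each side is regular or free
of isolated points. The second situation covers finite unions of intervals,
Cantor sets, $\{0\}\cup\{q^j\}$ with $0<q<1$, and $\{0\}\cup\{1/j\}$. At the
remaining sides, when $\dim V\ge2$, we do not claim that the requirement on $W$
is necessary.
\end{remark}

\begin{corollary}[Optimality of the Hardy constant]
Fix a side of an arbitrary time scale and real numbers $J>0$ and $G$ with
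$G+hJ>0$, the value $h=\infty$ being allowed. Then some scalar problem, on an
interval with one end at $e$, has a local minimizer with these values of $J$ and
$G$ at that side. Consequently, Kelley's classical inequality $G\ge0$ on $V$ is a
valid necessary condition at a side if and only if $\beta=\infty$.
\end{corollary}

\begin{proof}
Take $m=0$, $L_\Delta=Jxv+\frac12Gx^2$, $L_\nabla=0$ and $\hat y=0$. Condition (A)
holds, so the last assertion of Theorem~\ref{thm:suf} applies. If
$\beta<\infty$, then $h>0$ by Proposition~\ref{prop:h}, and $G$ can be taken
negative. If $\beta=\infty$, then $h=0$, and (iv) gives $G\ge0$ on $V$.
\end{proof}

\subsection{BI-OBJECTIVE PROBLEMS}
\label{sec:par}

Let $\cL_\Delta$ and $\cL_\nabla$ be the two integrals in \eqref{eq:L}. As in
[\citet{GMT}], we now minimize them simultaneously under the boundary conditions
alone. A Lipschitz function $\hat y$ with regulated slope and the prescribed
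boundary values is \emph{locally Pareto optimal} if no $\eta\in X_\diamond$ with
$\|\eta'\|_\infty$ small decreases one of the two integrals without increasing
the other.

\begin{theorem}[Necessary conditions for Pareto optimality]
If $\hat y$ is locally Pareto optimal, then there is $\gamma\in[0,1]$ such that,
with $H_\Delta=\gamma L_\Delta$ and $H_\nabla=(1-\gamma)L_\nabla$, equation
\eqref{eq:EL} holds and conditions {\rm(i)--(v)} hold at every side.
\end{theorem}

\begin{proof}
The function $\hat y$ locally minimizes $\cL_\Delta$ subject to
$\cL_\nabla(y)\le\cL_\nabla(\hat y)$. The last assertion of Lemma~\ref{lem:index}
gives a multiplier with $\lambda_0\ge0\ge\lambda$. Normalize it by
$\lambda_0-\lambda=1$ and put $\gamma=\lambda_0$. The proof of
Theorem~\ref{thm:main} uses only the stationarity and the index bound supplied
by that lemma, so it applies.
\end{proof}

\begin{example}
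Let $I$ be as in Example~\ref{ex:abn}, with gaps accumulating at a negative and
at a positive point. Take $L_\Delta=txv+A_\Delta(t,x)$ and
$L_\nabla=txv+A_\nabla(t,x)$, with $A_\Delta$ and $A_\nabla$ of class $C^3$. At a
side of $e$ we have $J=(2\gamma-1)e$, so (iii) forces $\gamma=1/2$. The first
order conditions leave the weight $\gamma$ undetermined, yet every locally
Pareto optimal function is an extremal of the single functional
$\cL_\Delta+\cL_\nabla$.
\end{example}

\end{document}
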